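# An $\widetilde O(n^{1/3}\sigma^{-2/3})$ bound on Newton calls for Gaussian-perturbed linear programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a dense Gaussian perturbation brings the number of Newton systems needed for high-accuracy linear programming polynomially below $\sqrt n$. Take any standard-form program in $n$ variables whose data have spectral norm at most one. Add independent $N(0,\sigma^2/n)$ noise to every entry, where $n^{-1/4}\le\sigma\le1$. If the perturbed program has a primal-dual optimum within a known radius $R$, then with high probability a deterministic interior method reaches residuals and complementarity gap $\varepsilon$ using $n^{1/3}\sigma^{-2/3}\operatorname{polylog}(nR/\varepsilon)$ regularized Newton systems. Only polylogarithmically many distinct matrices occur. Arithmetic is exact, and computations that do not access the constraint matrix are not counted. The method uses a truncated logarithmic barrier of total weight about $(n/\sigma^2)^{2/3}$. The main estimate shows that the noise in the matrix survives conditioning on a center of this barrier, and that it limits the motion of the variables the barrier leaves out.

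## 1 Main theorem and precise scope

Let $A\in\mathbb R^{m\times n}$ with $1\le m<n$. We study the pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.\tag{1}$$

Unmarked norms are Euclidean or spectral. An adversary fixes $\bar A,\bar b,\bar c$, each of norm at most one. The data $A,b,c$ are obtained by adding an independent $N(0,\sigma^2/n)$ variable to each entry. The noise matrix has norm of order $\sigma$, so $\sigma$ is the relative size of the perturbation.

A *Newton call* chooses $\gamma>0$, a positive diagonal matrix $H$ and vectors $f_1,f_2$. It returns the solution of

$$Au+\gamma v=f_1,\qquad A^Tv-Hu=f_2.\tag{2}$$

This is the regularized form of the usual interior-point system, and it amounts to one solve with $AH^{-1}A^T+\gamma I$. Every right-hand side is counted, even when a matrix is reused.

The method is given $b,c,\sigma,R,\varepsilon$. It does not know the unperturbed data, and it accesses $A$ only through (2). Between calls it uses arithmetic, sorting and monotone scalar equations. It also computes fixed points of explicitly known contractions in dimension $O((n/\sigma^2)^{1/3})$. These operations are exact and are not counted.

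**Theorem 1.1 (Smoothed call bound).** *There are absolute constants $C,n_0$ and a deterministic method with the following property. Let $n\ge n_0$, $n^{-1/4}\le\sigma\le1$, $R\ge1$, $\varepsilon\in(0,1)$ and $L=\log(nR/\varepsilon)$. The method makes at most*

$$C\,(n/\sigma^2)^{1/3}L^{19}$$

*Newton calls, with at most $CL^{13}$ distinct pairs $(\gamma,H)$.*

*For every choice of $\bar A,\bar b,\bar c$ as above, the following holds outside an event of probability at most $CL^{12}\exp(-n^{2/3}/20)$. If (1) has an optimal triple with $\|(x,y)\|\le R$, then the method returns $(x,y,s)$ with*

$$x,s>0,\qquad \|Ax-b\|\le\varepsilon,\qquad\|A^Ty+s-c\|\le\varepsilon,\qquad x^Ts\le\varepsilon.\tag{3}$$

For constant $\sigma$ the count is $n^{1/3}$ up to logarithmic factors. Its exponent is below $1/2$ whenever $\sigma\ge n^{-1/4+\delta}$ with fixed $\delta>0$. The unperturbed program may be degenerate, rank-deficient or ill-posed, and no starting point is supplied. The radius enters only through $L$, and Section 8.1 shows that a polynomial radius suffices.

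Throughout, put

$$T=(n/\sigma^2)^{1/3},\qquad k=T^2,\qquad V=T^{3/2}=\sqrt n/\sigma .$$

Thus $n^{2/3}\le k\le n$ and $V\ge\sqrt n$, and each noise entry has standard deviation $1/V$.

The proof has three parts. Sections 2 and 3 construct a chain of centers whose barrier has total weight $O(k)$. Sections 4 and 5 use the noise to bound the displacement between neighboring centers. After scaling, and up to logarithms and two known directions, this displacement is a vector of Euclidean norm $V$ plus a vector of $\ell_1$ norm $k$. Sections 6 and 7 compute it with about $V^2/k+\sqrt k=2T$ calls.

The letter $C$ denotes absolute constants that may change from line to line, and $n$ is sufficiently large. By the standard Gaussian norm bound,

$$\|A\|,\ \|b\|,\ \|c\|\le4\tag{4}$$

fails with probability at most $3e^{-n/2}$. All estimates outside Section 4 assume (4) and the existence of an optimum within radius $R$.

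## 2 The truncated barrier and its centers

Let $p=\lceil2\log_2n\rceil$ and $P=p+1$. A *parameter* is a positive triple $\pi=(\mu,\alpha,\beta)$. It determines $\gamma=k\mu/R^2$ and the plane curve

$$\Gamma=\bigl\{(x,s)>0:\ xs\,[\,1+(x/\alpha)^p+(s/\beta)^p\,]=\mu\bigr\}.\tag{5}$$

The logarithm of the left side of this equation has partial derivatives in $[1,P]$ with respect to $\log x$ and $\log s$. Hence $\Gamma$ is the graph of a smooth decreasing bijection $s=g(x)$ of $(0,\infty)$. In logarithmic coordinates its slope lies in $[-P,-1/P]$.

A pair of vectors $(x,s)$ is *on the curve* if every $(x_i,s_i)$ belongs to $\Gamma$. Its *weights* are $w_i=x_is_i/\mu\in(0,1)$. By the choice of $p$,

$$x_i\ge2\alpha\ \text{ or }\ s_i\ge2\beta\quad\Longrightarrow\quad w_i\le n^{-2}.\tag{6}$$

Let $K=\sum_iw_i$. Let $K_x$ be the total weight of the $m$ coordinates with largest $x_i$, and let $K_s=K-K_x$.

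The *center* at $\pi$ is the triple with $(x,s)$ on the curve and

$$Ax+\gamma y=b,\qquad A^Ty+s-\gamma x=c.\tag{7}$$

Write $z=(x,y)$. If two triples satisfy (7) with coefficients $\gamma$ and $\gamma'$, subtraction gives

$$(x-x')^T(s-s')=(z-z')^T(\gamma z-\gamma'z').\tag{8}$$

**Lemma 2.1 (Existence and size).** *For arbitrary data, the center exists, is unique, and depends continuously on $\pi$. Under our standing assumptions, if $\gamma\le4$ then*

$$\|z\|\le R\bigl(1+\sqrt{K/k}\bigr),\qquad \|x\|,\|s\|\le\Omega:=20R\sqrt n .$$

*Proof.* After eliminating $y$, the equations express stationarity of

$$c^Tx+\frac\gamma2\|x\|^2+\frac{\|Ax-b\|^2}{2\gamma}-\sum_i\int_1^{x_i}g .$$

This function is strongly convex. Its minimizer is positive because $g(t)\to\infty$ as $t\downarrow0$. Continuity follows from the implicit function theorem.

Apply (8) to the center and an optimal triple, for which $\gamma'=0$. The left side is at most $x^Ts=K\mu$. Thus $\|z\|^2-R\|z\|\le R^2K/k$, which gives the first bound. The others follow from $K<n$, (4) and (7). ∎

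For two pairs on the same curve define

$$e_i=-\frac{(x_i-x_i')(s_i-s_i')}{\mu},\qquad D_i=\frac{\max\{|x_i-x_i'|\max(s_i,s_i'),\ |s_i-s_i'|\max(x_i,x_i')\}}{\mu}.$$

Their *energy* is $E=\sum_ie_i$. Each $e_i$ is nonnegative, and it increases when either point moves away from the other along $\Gamma$.

**Lemma 2.2 (What the energy controls).** *Let $w_i,K,K_x,K_s$ refer to the first pair, and use primes for the second.*

*(a) We have $D_i\le\sqrt{2Pw_ie_i}+4Pe_i$ and $(x_is_i'+x_i's_i)/\mu\le4w_i+8Pe_i$.*

*(b) If $x_i'\le x_i/2$ or $s_i'\le s_i/2$, then $e_i\ge w_i/(4P)$.*

*(c) Both $\sum_iD_i$ and $|K_x-K_x'|+|K_s-K_s'|$ are at most $\sqrt{2PKE}+4PE$.*

*Proof.* Drop the index and put

$$G=\frac{\max(x,x')\max(s,s')}{\mu},\qquad \delta_x=\frac{|x-x'|}{\max(x,x')},\qquad\delta_s=\frac{|s-s'|}{\max(s,s')}.$$

Let $\delta=\max(\delta_x,\delta_s)$. Then $e=G\delta_x\delta_s$ and $D=G\delta$. The slope bound and the concavity of $1-e^{-t}$ give $\min(\delta_x,\delta_s)\ge\delta/P$. Hence $G\delta^2\le Pe$.

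If $\delta\ge1/2$, then $w\le G\le4Pe$ and $D\le G$. If $\delta<1/2$, then $G\le2w$, because $w$ equals $G(1-\delta_x)$ or $G(1-\delta_s)$. In that case $D^2\le GPe\le2Pwe$. This proves (a) and (b). The bound on $\sum_iD_i$ follows by Cauchy–Schwarz.

For the last claim, sort both pairs by decreasing first coordinate. The second coordinates are then increasing, so by the rearrangement inequality sorting does not increase $E$. For the sorted pairs, $|w_i-w_i'|\le D_i$, since the two terms of $(x_i-x_i')s_i+x_i'(s_i-s_i')$ have opposite signs. Now sum over $i$. ∎

## 3 A connected family of balanced centers

We want barrier weight about $k$ on each side of rank $m$. Suitable cutoffs $\alpha,\beta$ need not be continuous functions of $\mu$, so we locate them on a grid. Set

$$\mu_{\min}=\frac{\varepsilon}{4k},\qquad\mu_{\max}=\frac{4R^2}{k},\qquad\zeta=\frac{\mu_{\min}}{2n\Omega},\qquad\theta=\frac{c_0}{\log^3n},$$

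where $c_0>0$ is a sufficiently small absolute constant. From now on, parameters lie in the box

$$\mu\in[\mu_{\min},\mu_{\max}],\qquad\alpha,\beta\in[\zeta,R].$$

In particular $\gamma\le4$. Two parameters are *neighbors* if their logarithms differ by at most $\theta$ in each coordinate.

**Lemma 3.1 (Neighboring centers).** *Let $\pi^\circ,\pi$ be neighbors, with centers $(x^\circ,y^\circ,s^\circ)$ and $(x^*,y^*,s^*)$, and suppose $K^\circ\le3k$. Every point of $\Gamma^\circ$ can be moved onto $\Gamma$ by multiplying both coordinates by a factor in $[e^{-\theta},e^\theta]$. This preserves the order along the curve. If $(\tilde x,\tilde s)$ is obtained in this way from $(x^\circ,s^\circ)$, then*

$$E\bigl((\tilde x,\tilde s),(x^*,s^*)\bigr)\le C\theta k,\qquad x^{\circ T}s^*+x^{*T}s^\circ\le Ck\mu,\tag{9}$$

*and $|K_x^\circ-K_x^*|+|K_s^\circ-K_s^*|\le k/10$.*

*Proof.* Multiply a point of $\Gamma^\circ$ by $e^\theta$. The left side of the equation in (5), evaluated with the new cutoffs, is then at least $e^{2\theta}\mu^\circ\ge\mu$. The factor $e^{-\theta}$ gives the reverse inequality, so a suitable factor exists. The ratio $x/s$ determines the order and is unchanged. Each weight changes by a factor in $[e^{-3\theta},e^{3\theta}]$, so $\tilde K\le4k$.

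By (8) and $\|z^\circ\|\le3R$,

$$(x^\circ-x^*)^T(s^\circ-s^*)\ge-\frac{(\gamma^\circ-\gamma)^2\|z^\circ\|^2}{4\gamma}\ge-C\theta^2k\mu .$$

Let $E$ be the energy in (9), and put $X=(\tilde x^Ts^*+x^{*T}\tilde s)/\mu$. Replacing $(x^\circ,s^\circ)$ by $(\tilde x,\tilde s)$ changes the left side above by at most $C\theta(X+k)\mu$. Hence $E\le C\theta(X+k)$. Lemma 2.2(a) gives $X\le16k+8PE$. Since $P\theta$ is small, these two inequalities imply (9).

By Lemma 2.2(c), the total change in $K_x$ and $K_s$ is at most $C\sqrt{P\theta}\,k\le k/10$. ∎

Divide each logarithmic side of the box into equal intervals of length between $\theta/2$ and $\theta$. The grid has $O((L/\theta)^3)=O(L^{12})$ *nodes*. A node is *admissible* if its center satisfies

$$K\le3k,\qquad\bigl(K_x\ge k/2\ \text{ or }\ \alpha\ge R/2\bigr),\qquad\bigl(K_s\ge k/2\ \text{ or }\ \beta\ge R/2\bigr).\tag{10}$$

**Lemma 3.2 (A chain across the grid).** *There is a sequence of neighboring nodes that starts at $\mu=\mu_{\max}$ and ends at $\mu=\mu_{\min}$. Each of them satisfies (10) with $3k$ replaced by $2.1k$ and $k/2$ replaced by $0.9k$.*

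*Proof.* We use Browder's theorem [4]. If $\mathcal C\subset\mathbb R^d$ is nonempty, compact and convex, and $F:[0,1]\times\mathcal C\to\mathcal C$ is continuous, then $\{(t,u):F(t,u)=u\}$ contains a connected set meeting both $t=0$ and $t=1$.

Take $\log\mu$, suitably rescaled, as $t$. Apply the theorem to

$$(\log\alpha,\log\beta)\longmapsto(\log\alpha+k-K_x,\ \log\beta+k-K_s),$$

followed by projection onto $[\log\zeta,\log R]^2$. This map is continuous by Lemma 2.1.

If $\alpha=\zeta$ or $\beta=\zeta$, then (6) and Lemma 2.1 give $w_i\le\max(n^{-2},2\zeta\Omega/\mu)\le1/n$. Thus $K\le1$, and the point is not fixed. At a fixed point we therefore have $K_x\le k$, with equality unless $\alpha=R$. The same holds for $K_s$ and $\beta$.

Consider the nodes whose closed Voronoi cells, in logarithmic coordinates, meet the connected set. Nodes with intersecting cells are neighbors, so these nodes contain a sequence from $\mu_{\max}$ to $\mu_{\min}$. Each is a neighbor of a fixed point, and Lemma 3.1 gives the stated bounds. ∎

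## 4 Noise survives conditioning on a center

A center depends on the noise, and so does the order of its coordinates. We handle this dependence by conditioning on the center. The conditional law of the relevant blocks of the matrix is Gaussian times a determinant, and the first lemma tolerates such a factor.

Write $\varphi(Z)=\exp(-V^2\|Z\|_F^2/2)$, and let $Z^+$ denote the pseudoinverse.

**Lemma 4.1 (A tilted rectangular Gaussian matrix).** *Let $Z$ be a random $(q+\kappa)\times q$ matrix, $\kappa\ge1$, with density proportional to $J(Z)\varphi(Z-\bar Z)$. Here $\bar Z$ is arbitrary, and $J$ is a positive polynomial of degree at most two on every line whose direction has rank one. For every fixed subspace $\mathcal W$ of dimension at most $h$,*

$$\Pr\bigl[\,\|Z^+|_{\mathcal W}\|>20V/\sqrt\kappa\,\bigr]\le C5^he^{-\kappa}.$$

*Proof.* Rescale so that $V=1$. The unit sphere of $\mathcal W$ has a $1/2$-net of size at most $5^h$. It therefore suffices to prove that $\Pr[\|Z^+v\|>10/\sqrt\kappa]\le Ce^{-\kappa}$ for a fixed unit vector $v$.

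Condition on the range of $Z$. Choose an orthonormal basis $Q$ of this range with $Q^Tv$ parallel to the first coordinate vector, and write $Z=QY$. By the linear Blaschke–Petkantschin formula [13, Theorem 7.2.1], Lebesgue measure in $Z$ is proportional to $|\det Y|^\kappa dY$ times the invariant measure on ranges. Thus $Y$ has conditional density proportional to

$$|\det Y|^\kappa J(QY)\,\varphi(Y-Q^T\bar Z).$$

Let $t$ be the component of the first row of $Y$ along a unit normal to the other rows. Then $\|Z^+v\|=\|Y^{-1}Q^Tv\|\le1/|t|$.

Condition also on the other rows and on the remaining part of the first row. Varying $t$ now moves $Z$ along a line of rank-one direction. The density of $t$ is therefore proportional to

$$|t|^\kappa f(t)\,e^{-t^2/2+t_0t},$$

where $f>0$ is a polynomial of degree at most two. Reversing the normal if necessary, assume $t_0\ge0$.

Put $u=\sqrt\kappa/10$, and let $f_*$ be the maximum of $f$ on $[-10u,10u]$. The integral of the displayed function over $[-u,u]$ is at most $2u^{\kappa+1}f_*e^{t_0u}$. By equivalence of norms on quadratic polynomials, the mean of $f$ on $[5u,10u]$ is at least $f_*/C$. The integral over that interval is thus at least $(5u)^{\kappa+1}f_*e^{-\kappa/2+t_0u}/C$. The ratio of the two integrals is at most $C5^{-\kappa}e^{\kappa/2}\le Ce^{-\kappa}$. ∎

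**Lemma 4.2 (Spreading at a center).** *Fix a parameter, and number the coordinates of its center so that $x_1\ge\dots\ge x_n$. Outside an event of probability at most $e^{-k/20}$, condition (4) implies the following. Let $\ell\ge k/8$ be an integer, let $B$ be a set of at most $h=\lfloor\ell/(10\log n)\rfloor$ indices, and let $u\in\mathbb R^n$.*

*(a) If $\ell\le m$ and $U=\{m-\ell+1,\dots,n\}$, then for some real $t$,*

$$\|u-tx\|+|t|\le\frac{CV\sqrt{\log n}}{\ell}\Bigl(\|u_{U\setminus B}\|_1+\sqrt n\,\|Au\|\Bigr).$$

*(b) If $\ell\le n-m$ and $U=\{1,\dots,m+\ell\}$, then for some real $t$,*

$$\|u-t(s-\gamma x)\|+|t|\le\frac{CV\sqrt{\log n}}{\ell}\Bigl(\|u_{U\setminus B}\|_1+\sqrt n\,\operatorname{dist}(u,\operatorname{range}A^T)\Bigr).$$

*Proof.* *The conditional law.* For fixed $A$, equations (7) with $s_i=g(x_i)$ define a smooth bijection $(x,y)\mapsto(b,c)$, by Lemma 2.1. Its absolute Jacobian determinant is $\det H\cdot J(A)$, where

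$$H=\gamma I-\operatorname{Diag}(g'(x_i)),\qquad J(A)=\det(\gamma I+AH^{-1}A^T).$$

Condition on $(x,y)$. This fixes $s$, $H$ and the order of the coordinates. The conditional density of $A$ is proportional to

$$\varphi(A-\bar A)\,\varphi(b-\bar b)\,\varphi(c-\bar c)\,J(A),\tag{11}$$

with $b,c$ given by (7). By Cauchy–Binet, $J$ is a sum of squared minors of $[\sqrt\gamma I,\ AH^{-1/2}]$. It therefore has degree at most two along every line of rank-one direction.

Put $M=[A,-b]$ and $\xi=(x,1)$. Then $M$ ranges over the affine space $M\xi=-\gamma y$. The first two factors of (11) form an isotropic Gaussian weight in $M$, and the third depends only on $y^TM$.

Fix subspaces $\mathcal D\perp\xi$ and $\mathcal R\perp y$, and write $\Pi$ for orthogonal projections. Changing the block $Z=\Pi_{\mathcal R}M|_{\mathcal D}$ affects neither $M\xi$ nor $y^TM$. Conditional on the rest of $M$, this block thus has a density of the form in Lemma 4.1.

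The same argument applies to $M'=[A^T,-c]$ and $\xi'=(y,1)$, for which $M'\xi'=\gamma x-s$. In that case we need $\mathcal D\perp\xi'$ and $\mathcal R\perp x$.

*The blocks.* For each $\ell$ and each $B_0\subset U$ of size at most $2h$, we define a block and a family of test subspaces. Below, $B'$ ranges over index sets of size at most $h$.

For (a), let $S=(\{1,\dots,n+1\}\setminus U)\cup B_0$ and $\Pi=\Pi_{\xi^\perp}$. Take

$$\mathcal D=\Pi\mathbb R^S,\qquad\mathcal R=y^\perp,\qquad Z=\Pi_{\mathcal R}M|_{\mathcal D}.$$

The test subspaces are $\Pi_{\mathcal R}M(\Pi-\Pi_{\mathcal D})\mathbb R^{B'}$. They depend only on the part of $M$ outside $Z$.

For (b), take

$$\mathcal D=\xi'^\perp,\qquad\mathcal R=\mathbb R^{U\setminus B_0}\cap\{x,s\}^\perp,\qquad Z=\Pi_{\mathcal R}M'|_{\mathcal D}.$$

The test subspaces are $\Pi_{\mathcal R}\mathbb R^{B'}$.

In both cases, also include as test subspaces a fixed orthogonal decomposition of $\mathcal R$ into at most $\lceil n/h\rceil$ pieces of dimension at most $h$. In both cases

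$$\dim\mathcal R-\dim\mathcal D\ge\ell-2h-2\ge0.9\,\ell .$$

Apply Lemma 4.1 to every block and test subspace. The total failure probability is at most

$$\sum_{k/8\le\ell\le n}Cn(n+1)^{3h}5^he^{-0.9\ell}\le Cn^2e^{-k/16}\le e^{-k/20}.$$

Outside this event each $Z$ is injective, and

$$\|Z^+|_{\mathcal W}\|\le\frac{CV}{\sqrt\ell}\ \text{ on every test subspace }\mathcal W,\qquad\|Z^+\|\le CV\sqrt{\frac n{h\ell}}.\tag{12}$$

The second bound comes from the orthogonal decomposition.

*The estimates.* Given $u$ and $B$, let $B_0$ consist of $B\cap U$ and the positions of the $h$ largest entries of $|u|$ on $U\setminus B$. Split the rest of $U$ into successive groups $B_1,B_2,\dots$ of size $h$, in decreasing order of $|u_i|$. The last group may be smaller. Comparing each group with its predecessor gives

$$\sum_{j\ge1}\|u_{B_j}\|\le\|u_{U\setminus B}\|_1/\sqrt h.\tag{13}$$

For (a), write $\Pi(u,0)=d+\sum_{j\ge1}f_j$, where $d\in\mathcal D$ and $f_j=(\Pi-\Pi_{\mathcal D})(u_{B_j},0)$. Then $\|f_j\|\le\|u_{B_j}\|$. Since $\Pi_{\mathcal R}M\xi=0$,

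$$Zd=\Pi_{\mathcal R}Au-\sum_{j\ge1}\Pi_{\mathcal R}Mf_j .$$

Using (4), (12), (13) and $V\ge\sqrt\ell$, we obtain

$$\|\Pi(u,0)\|\le\frac{CV}{\sqrt{h\ell}}\Bigl(\|u_{U\setminus B}\|_1+\sqrt n\,\|Au\|\Bigr).$$

The vector $\Pi(u,0)$ has the form $(u-tx,-t)$, which proves (a).

For (b), choose $v$ to minimize the norm of $f=u+A^Tv$. Write $(v,0)=t\xi'+d$ with $d\in\mathcal D$. The last coordinate shows that $|t|\le\|d\|$. Applying $M'$ gives

$$u-t(s-\gamma x)=f-M'd .$$

Projecting onto $\mathcal R$ yields $Zd=\Pi_{\mathcal R}f-\sum_{j\ge1}\Pi_{\mathcal R}u_{B_j}$. By (12) and (13), $\|d\|$ obeys the required bound. So does $\|f\|$, because $V\sqrt n\ge\ell$. The last display and (4) finish the proof. ∎

## 5 An error bound from the previous center

In this section $\pi^\circ$ is an admissible node at which the conclusions of Lemma 4.2 hold, and $\pi=(\mu,\alpha,\beta)$ is a neighbor. We keep the notation of Lemma 3.1. In particular $K^*\le4k$ and $\|z^\circ\|,\|z^*\|\le3R$.

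Put $\nu=\mu V/R$, so that $\gamma R=\nu\sqrt T$. Define

$$\hat\alpha=\min\{R/V,\max(\alpha,\nu)\},\qquad\beta_0=\min\{R/V,\max(\beta,\nu)\},\qquad\hat\beta=\max\{\beta_0,\mu/\hat\alpha\}.$$

Then $\hat\alpha\hat\beta\ge\mu$, and

$$\hat\alpha\hat\beta>\mu\quad\Longrightarrow\quad\hat\alpha\le\alpha\ \text{ and }\ \hat\beta\le\beta.\tag{14}$$

Indeed, in this case $\hat\beta=\beta_0$. Both numbers are then at most $R/V$, so both exceed $\nu$.

For $u\in\mathbb R^n$ let

$$|u|_x=\max\left\{\frac{\sum_i|u_i|s_i^*}{k\mu},\ \frac{\|u\|}{R+V\hat\alpha},\ \frac{\|Au\|}{\sqrt T(\hat\alpha+\nu)}\right\},$$

$$|u|_s=\max\left\{\frac{\sum_i|u_i|x_i^*}{k\mu},\ \frac{\|u\|}{R+V\hat\beta},\ \frac{\operatorname{dist}(u,\operatorname{range}A^T)}{\sqrt T(\hat\beta+\nu)}\right\}.$$

**Lemma 5.1 (Distance from two known lines).** *Let $f_x$ and $f_s$ be within distance one of $x^\circ$ and $s^\circ-\gamma^\circ x^\circ$, respectively. Then for all $u$,*

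$$\operatorname{dist}(u,\mathbb Rf_x)\le CV\hat\alpha\,(\log n)^{3/2}|u|_x,\qquad\operatorname{dist}(u,\mathbb Rf_s)\le CV\hat\beta\,(\log n)^{3/2}|u|_s .$$

*Proof.* Assume $|u|_x=1$. If $\hat\alpha=R/V$, then $\|u\|\le2V\hat\alpha$ and we are done. Otherwise $\hat\alpha=\max(\alpha,\nu)$ and $\alpha^\circ<R/2$. Admissibility then gives $K_x^\circ\ge k/2$.

Number the coordinates by decreasing $x_i^\circ$. In the sum $K_x^\circ=\sum_{\ell=1}^mw^\circ_{m+1-\ell}$, the terms with $\ell<k/8$ contribute less than $k/8$. Comparison with the harmonic series yields $\ell\in[k/8,m]$ such that, for $j=m+1-\ell$,

$$w_j^\circ\ge\frac{k}{C\ell\log n}.\tag{15}$$

This weight exceeds $n^{-2}$, so $x_j^\circ<2\alpha^\circ$ by (6). Consequently $\tilde s_j\ge\mu w_j^\circ/(4\alpha)$.

Let $U=\{j,\dots,n\}$ and $B=\{i\in U:s_i^*<\tilde s_j/2\}$. For $i\in B$, the point $(\tilde x_j,\tilde s_j)$ lies between $(\tilde x_i,\tilde s_i)$ and $(x_i^*,s_i^*)$ on $\Gamma$. By Lemma 2.2(b), coordinate $i$ contributes at least $w_j^\circ/(8P)$ to the energy in (9). Hence

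$$|B|\le CP\theta k/w_j^\circ\le CP\theta\,\ell\log n\le h,$$

by the choice of $c_0$.

On $U\setminus B$ we have $s_i^*\ge\tilde s_j/2$. Therefore

$$\|u_{U\setminus B}\|_1\le2k\mu/\tilde s_j\le C\hat\alpha\,\ell\log n .$$

Since $n\le T^3$, we also have $\sqrt n\,\|Au\|\le2\hat\alpha\sqrt{nT}\le16\hat\alpha\ell$. Now apply Lemma 4.2(a) at $\pi^\circ$, and use $\|u-tf_x\|\le\|u-tx^\circ\|+|t|$.

For the second inequality assume $|u|_s=1$. The case $\beta_0=R/V$ is again immediate. Otherwise $\hat\beta\ge\max(\beta,\nu)$ and $K_s^\circ\ge k/2$. Choose $\ell\in[k/8,n-m]$ such that (15) holds for $j=m+\ell$. Then $\tilde x_j\ge\mu w_j^\circ/(4\beta)$. Take $U=\{1,\dots,j\}$ and $B=\{i\in U:x_i^*<\tilde x_j/2\}$. The same estimates give

$$|B|\le h,\qquad\|u_{U\setminus B}\|_1\le C\hat\beta\,\ell\log n,\qquad\sqrt n\,\operatorname{dist}(u,\operatorname{range}A^T)\le16\hat\beta\ell .$$

Lemma 4.2(b) completes the proof. ∎

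## 6 A fixed-point iteration that freezes few coordinates

Fix a parameter with center $(x^*,y^*,s^*)$. Fix positive scales with $\hat x_i\hat s_i=\mu$. For any pair $(x,s)$ put

$$a=x/\hat x-s/\hat s,\qquad a^\sharp=x/\hat x+s/\hat s,$$

with coordinatewise division. The differences between two pairs satisfy

$$\|\Delta a\|^2-\|\Delta a^\sharp\|^2=-4\,\Delta x^T\Delta s/\mu.\tag{16}$$

Each $a\in\mathbb R^n$ belongs to exactly one pair on the curve. For that pair write $a^\sharp=\psi(a)$. By (16), $\psi$ is nonexpansive.

Each $a^\sharp$ belongs to exactly one solution of the linear equations (7), with no sign restrictions. One Newton call with $H=\gamma I+\operatorname{Diag}(\hat s/\hat x)$ computes it. For that solution write $a=\mathcal L(a^\sharp)$. The map $\mathcal L$ is affine, with linear part

$$\mathcal L_0=(I-Q)(I+Q)^{-1},\qquad Q=\mu^{-1}\operatorname{Diag}(\hat x)\bigl(\gamma I+\gamma^{-1}A^TA\bigr)\operatorname{Diag}(\hat x).\tag{17}$$

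Thus $\mathcal L_0$ is symmetric and $\|\mathcal L_0\|<1$. The center corresponds to the fixed point $a^*$ of $\mathcal L\circ\psi$.

Given $a$, let $(x,s)$ be its pair on the curve. Let $(x',y',s')$ be the solution of (7) with $a^\sharp=\psi(a)$, and put $r(a)=\mathcal L(\psi(a))-a$. Then

$$x_i'-x_i=\hat x_ir_i/2,\qquad s_i'-s_i=-\hat s_ir_i/2.\tag{18}$$

Define

$$\mathcal E(a)=E\bigl((x,s),(x^*,s^*)\bigr)+k\|z'-z^*\|^2/R^2 .$$

Compare each of these two points with the center by (16), and use (8) for the second. This gives $\|a-a^*\|^2-\|a+r(a)-a^*\|^2=4\mathcal E(a)$, or equivalently

$$4\mathcal E(a)+\|r(a)\|^2=2\,r(a)^T(a^*-a).\tag{19}$$

The iteration takes a base point $a_0$, a subspace $\mathcal S_0$ of dimension at most two, and numbers $W,N>0$. Put $\rho=W/\sqrt T$. It maintains a vector $d$, initially zero, and calls coordinate $i$ *frozen* when $|d_i|=\rho$. Each step is as follows.

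1. Let $\mathcal S$ be spanned by $\mathcal S_0$ and the coordinate vectors of the frozen indices.
2. Find $a\in a_0+d+\mathcal S$ with $r(a)\perp\mathcal S$, and compute $r(a)$.
3. Take the largest $\eta\in(0,1]$ with $\|d+\eta r(a)\|_\infty\le\rho$, and replace $d$ by $d+\eta r(a)$.

It stops when the step lengths sum to at least $N$. It aborts if more than $9T$ coordinates are frozen.

Step 2 asks for the fixed point of

$$v\longmapsto\Pi_{\mathcal S}\bigl[\mathcal L(\psi(a_0+d+v))-a_0-d\bigr],$$

which is a contraction of $\mathcal S$. Because $\mathcal L_0$ is symmetric, this map is known explicitly from $\mathcal L(0)$ and the images under $\mathcal L_0$ of a basis of $\mathcal S$. Each new generator of $\mathcal S$ therefore costs one call, and each evaluation of $r(a)$ costs one more.

Frozen coordinates stay frozen, since $r(a)\perp\mathcal S$. Every step with $\eta<1$ freezes a new coordinate. Hence a run makes $O(N+T)$ calls, all with the same matrix.

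**Lemma 6.1 (Euclidean and $\ell_1$ displacements).** *Suppose that*

$$a^*-a_0\in\mathcal S_0+u+v,\qquad\|u\|\le W,\qquad\|v\|_1\le W\sqrt T .$$

*Then the iteration does not abort. Its averages, weighted by the step lengths, satisfy*

$$\operatorname{avg}\mathcal E(a)\le W^2/N,\qquad\|\operatorname{avg}r(a)\|\le3W/N .$$

*Proof.* Since $r=r(a)$ is orthogonal to $\mathcal S$, the right side of (19) equals $2r^T(a^*-a_0-d)$. Multiply (19) by $\eta$, and use $\eta^2\le\eta$ together with

$$2\eta\,r^Td=\|d+\eta r\|^2-\|d\|^2-\eta^2\|r\|^2 .$$

Summing over the steps made so far gives

$$4\sum\eta\,\mathcal E(a)+\|d\|^2\le2d^T(a^*-a_0)\le2W\|d\|+2W^2 .$$

The last inequality uses $d\perp\mathcal S_0$ and $\|d\|_\infty\le\rho$.

It follows that $\|d\|\le3W$ and $\sum\eta\,\mathcal E(a)\le W^2$ at all times. At most $\|d\|^2/\rho^2\le9T$ coordinates are frozen. Finally, $d=\sum\eta\,r(a)$ gives the bound on the average residual. ∎

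## 7 Recentering and the grid search: proof of Theorem 1.1

A node is *computed* when we have stored a triple $(x,y,s)$ with $(x,s)$ on its curve and each of the three vectors within $\zeta$ of the center.

**Lemma 7.1 (Passing to a neighbor).** *Let $\pi^\circ$ be a computed admissible node at which the conclusions of Lemma 4.2 hold. Any neighboring node $\pi$ can be computed with $O(TL\log^6n)$ calls and $O(L)$ distinct matrices.*

*Proof.* Use the notation of Section 5, and take $f_x,f_s$ from the stored triple. Put $\Lambda=\log^3n$.

A *state of accuracy $\lambda$* consists of two pairs. The first, $(\check x,\check s)$, is on $\Gamma$ and has energy at most $\lambda^2k$ relative to $(x^*,s^*)$. The second, $(\bar x,\bar s)$, satisfies

$$\operatorname{dist}(\bar x-x^*,\mathbb Rf_x)\le\lambda\Lambda V\hat\alpha,\qquad\operatorname{dist}(\bar s-s^*,\mathbb Rf_s)\le\lambda\Lambda V\hat\beta.\tag{20}$$

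*The initial state.* Obtain $(\check x,\check s)$ by moving the stored pair onto $\Gamma$ as in Lemma 3.1. By (9), its energy is at most

$$e^\theta\bigl(x^{\circ T}s^*+x^{*T}s^\circ+2\zeta\Omega\bigr)/\mu\le Ck .$$

Let $(\bar x,\bar s)$ be the stored pair itself. From (7),

$$A(x^\circ-x^*)=\gamma y^*-\gamma^\circ y^\circ,\qquad s^\circ-s^*+A^T(y^\circ-y^*)=\gamma^\circ x^\circ-\gamma x^* .$$

Both right sides have norm at most $C\gamma R=C\nu\sqrt T$. Also, $\|x^\circ-x^*\|$ and $\|s^\circ-s^*\|$ are at most $CR$. Together with (9) and $K^*\le4k$, this gives $|x^\circ-x^*|_x\le C$ and $|s^\circ-s^*|_s\le C$.

The storage error $\zeta$ is at most $V\min(\hat\alpha,\hat\beta)$. By Lemma 5.1 we therefore have a state whose accuracy $\lambda_0$ is an absolute constant.

*Setting up a run.* Suppose we have a state of accuracy $\lambda\le\lambda_0$. Choose

$$\hat x_i=\min\{\hat\alpha,\max(\check x_i,\mu/\hat\beta)\},\qquad\hat s_i=\mu/\hat x_i .$$

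Then $\hat x_i\le\hat\alpha$ and $\hat s_i\le\hat\beta$. Put $F_x=\{i:\hat x_i=\hat\alpha\}$ and $F_s=\{i:\hat s_i=\hat\beta\}$.

Let $a_0$ correspond to the following pair. Its first vector is $\bar x$ on $F_x$ and $\check x$ elsewhere. Its second is $\bar s$ on $F_s$ and $\check s$ elsewhere. Let $\mathcal S_0$ be spanned by the restrictions $(f_x)_{F_x}$ and $(f_s)_{F_s}$, extended by zero.

By (20), the contributions to $a^*-a_0$ from the primal entries on $F_x$ and the dual entries on $F_s$ together lie within $2\lambda\Lambda V$ of $\mathcal S_0$. For the other entries, let $D_i,e_i$ refer to $(\check x,\check s)$ and $(x^*,s^*)$.

If $i\notin F_x$, then $\hat\alpha\hat\beta>\mu$. By (14), $\check x_i\le\hat x_i<\alpha$ and $\hat s_i\le\beta$. Either $\check s_i>\beta$, or (5) gives $\check x_i\check s_i\ge\mu/3$. In both cases $\check s_i\ge\hat s_i/3$, so

$$|x_i^*-\check x_i|/\hat x_i\le3D_i .$$

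If $i\notin F_s$, then $\hat x_i\le\check x_i$, so $|s_i^*-\check s_i|/\hat s_i\le D_i$.

By Lemma 2.2(a), these remaining contributions split into a vector of Euclidean norm at most $4\sqrt{2P}\,\lambda T$ and a vector of $\ell_1$ norm at most $16P\lambda^2T^2$. For large $n$, the hypothesis of Lemma 6.1 thus holds with $W=3\lambda\Lambda V$. Run the iteration with $N=100\Lambda^2T$. It yields

$$\operatorname{avg}\mathcal E\le\lambda^2k/10,\qquad\|\operatorname{avg}r\|\le\lambda\sqrt T.\tag{21}$$

*The new state.* For each $i$, let the new $(\check x_i,\check s_i)$ be a weighted median, along $\Gamma$, of the points visited in coordinate $i$. At least half of the total weight lies at that median or beyond it, as seen from $(x_i^*,s_i^*)$. The new energy is therefore at most twice the average energy, and so at most $(\lambda/2)^2k$.

Let the new $(\bar x,\bar s)$ be the weighted mean of the visited pairs. Let $(x',y',s')$ be the weighted mean of the associated solutions of (7). By (18), (21) and convexity,

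$$\|z'-z^*\|\le\lambda R,\qquad\|\bar x-x'\|\le\lambda\hat\alpha\sqrt T,\qquad\|\bar s-s'\|\le\lambda\hat\beta\sqrt T.\tag{22}$$

Equations (7) give $\|s'-s^*\|\le8\lambda R$ and

$$A(\bar x-x^*)=A(\bar x-x')-\gamma(y'-y^*),$$

$$\bar s-s^*+A^T(y'-y^*)=\bar s-s'+\gamma(x'-x^*).$$

Apply Lemma 2.2(c), with the center as first pair, to each visited pair. Averaging and using $\lambda\le\lambda_0$ gives

$$\sum_i|\bar x_i-x_i^*|s_i^*+\sum_i|\bar s_i-s_i^*|x_i^*\le CP\lambda k\mu .$$

Since $\gamma R=\nu\sqrt T$, these estimates show that $|\bar x-x^*|_x$ and $|\bar s-s^*|_s$ are at most $CP\lambda$. For large $n$ we have $CP(\log n)^{3/2}\le\Lambda/2$. Lemma 5.1 therefore gives (20) with $\lambda/2$ in place of $\lambda$.

*Termination.* After $O(L)$ runs we have $9\lambda R\le\zeta$ in (22). Store $y'$ and the pair on the curve with $x-s=x'-s'$. Since $\Gamma$ is decreasing,

$$|x_i-x_i^*|+|s_i-s_i^*|=|(x_i'-s_i')-(x_i^*-s_i^*)| .$$

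Each stored vector is thus within $9\lambda R$ of the center. Every run uses one matrix and $O(T\log^6n)$ calls. ∎

*Proof of Theorem 1.1.* The grid is fixed independently of the noise. Outside an event of probability at most $CL^{12}e^{-k/20}$, condition (4) holds and the conclusions of Lemma 4.2 hold at every node. We work outside this event and assume an optimum within radius $R$.

The method first computes all nodes with $\mu=\mu_{\max}$. There $\gamma=4$. With the uniform scale $\hat x_i=\sqrt{\mu/\gamma}$, the matrix $Q$ in (17) has its spectrum in $[1,2]$, so $\|\mathcal L_0\|\le1/3$. By Lemma 2.1, $O(L)$ iterations of $a\mapsto\mathcal L(\psi(a))$ from zero compute such a node.

A computed node is *accepted* if its stored pair satisfies (10) with $3k$ replaced by $2.5k$ and $k/2$ replaced by $0.7k$. The stored pair has energy at most $\zeta^2/\mu\le1$ relative to the center. By Lemma 2.2(c), its weight sums differ from the exact ones by at most $\sqrt{2Pn}+4P\le k/10$. Every accepted node is therefore admissible. Every node of the sequence in Lemma 3.2 is accepted once it is computed.

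Whenever a node is accepted, the method computes its uncomputed neighbors by Lemma 7.1. By Lemma 3.2, it eventually accepts a node with $\mu=\mu_{\min}$. It returns the triple stored there.

This triple has $x,s>0$ and $x^Ts\le2.5k\mu_{\min}\le\varepsilon$. By (7) and Lemma 2.1, each residual of the exact center is at most $3\gamma R\le3\varepsilon/4$. The storage error adds at most $5\zeta$. This proves (3).

Each of the $O(L^{12})$ nodes is computed at most once, using $O(TL^7)$ calls and $O(L)$ matrices. The method stops if any run aborts, so these cost bounds hold on every input. ∎

## 8 Consequences and boundaries of the result

### 8.1 A polynomial radius suffices

Dunagan, Spielman and Teng [7, Theorem 1.3.1 of the arXiv version] consider data of Frobenius norm at most one, perturbed with entrywise standard deviation $\tau\le1/\sqrt{mn}$. They prove that Renegar's condition number is bounded by a fixed polynomial in $n$, $1/\tau$ and $1/\delta$ with probability at least $1-\delta$. Dividing our data by $\sqrt{m+2}$ puts them in this setting and leaves the optimal $(x,y)$ unchanged.

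For a solvable program, the norms of optimal $x$ and $y$ are at most a constant times the square of that condition number [12]. We may therefore take $R=(n/\delta)^{O(1)}$ in Theorem 1.1, at the price of adding $\delta$ to the failure probability. The conclusion then applies whenever the perturbed program has an optimum, with $L=O(\log(n/(\varepsilon\delta)))$.

### 8.2 What has not been proved

We prove no matching lower bound. The theorem concerns the method constructed here and does not bound the iterations of the usual path-following methods.

The proof needs Gaussian noise in every entry of a standard-form program. It does not cover perturbations that preserve sparsity or leave slack columns exact. It gives no improvement on $\sqrt n$ when $\sigma\le n^{-1/4}$. The output is an approximate primal-dual optimum, and we do not address rounding to a vertex or certifying infeasibility.

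The cost measure is the number of calls (2). We make no claim about bit complexity, total running time or parallel depth. The logarithmic factors have not been optimized.

## 9 Relation to earlier work

The starting point was the explicit lower bound of order $\min\{n,\sqrt n\log(1/\varepsilon)\}$ in [1]. That result holds for a restricted class of Newton directions and rests on an exact invariant of one matrix. It leaves perturbed data and other barrier metrics outside its scope. Theorem 1.1 shows that when both are allowed, the exponent falls to $1/3$ at constant relative noise around every matrix of norm at most one.

Spielman and Teng [15] conjectured that the smoothed number of interior-point iterations is smaller than the square-root bound obtained from [7]. Those papers reduce the logarithmic factor in the worst-case count and retain the square root, as does the average-case analysis in [2]. Theorem 1.1 gives a polynomial improvement for standard-form programs with $\sigma\ge n^{-1/4+\delta}$, when iterations are counted as Newton calls. The model in [15] uses inequality form and a Frobenius normalization, and we do not settle the conjecture in that generality.

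Lee and Sidford [10] obtain a worst-case count proportional to the square root of the rank, up to logarithms. This is still of order $\sqrt n$ when $m$ and $n-m$ are comparable. The exponent $1/3$ is familiar from electrical flows and reweighted least squares [6], where the dependence on $1/\varepsilon$ is polynomial. Here it is polylogarithmic.

Several ingredients come from earlier work. The map $\mathcal L\circ\psi$ is the Peaceman–Rachford operator [11]. Jiang, Kyng and Zöcklein [8] use this fixed-point form, with the $\ell_1$ stability of the ordinary central path, to recenter after long steps with one matrix inverse. Treating a small learned part of a matrix exactly is related to the technique of Karmarkar, O'Carroll and Sidford [9] for matrix games.

The reduction to a single row in Lemma 4.1 follows the square case of Sankar, Spielman and Teng [14]. Formula (11) is a change of variables of Kac–Rice type [3]. The block decomposition (13) is standard in compressed sensing [5].

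The contributions here are the truncated barrier with its connected family of balanced centers, the spreading estimates conditional on such a center, and their combination into the call bound.
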